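\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Linear Thompson Sampling Is Inconsistent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether Thompson sampling has vanishing average regret on every
fixed linear contextual bandit, and we show that it does not. We
construct a single finite-dimensional instance with standard Gaussian
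noise and action sets drawn i.i.d.\ from a finite list. With positive
probability, Thompson sampling with a standard Gaussian prior and the
exact posterior incurs linear regret on this instance forever. On the
same event the posterior covariance tends to zero while the posterior
mean stays far from the true parameter. Such an instance also exists
for every constant inflation of the posterior. Earlier lower bounds give
linear regret only up to a horizon exponential in the dimension. The
proof shows that the algorithm's own choices can record past noise and
feed it back into its estimate, at a rate that sustains the error.
\end{abstract}

\section{Introduction}

The linear contextual bandit is a standard model of learning from
partial feedback. In each round the learner receives a set of feature
vectors, selects one, and observes a noisy linear reward. Thompson
sampling \cite{Thompson} draws a parameter from the posterior and acts
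as if that draw were the truth. With a Gaussian prior and Gaussian
noise, it needs only a ridge regression and a linear maximization.

The weakest guarantee one might ask of it is \emph{consistency}: on
each fixed instance, the average regret should tend to zero. Three
lines of work come close to this question without deciding it.

\medskip
{\bf Almost Every Parameter:} Bayesian regret bounds \cite{RVR} give
consistency for almost every parameter under the prior; see also
\cite{KO}. They say nothing about any particular parameter.

\medskip
{\bf Inflation or Special Geometry:} Bounds valid for every parameter
are known when the posterior standard deviation is multiplied by about
$\sqrt{d\log T}$, where $d$ is the dimension and $T$ the horizon
\cite{AG,AL}. Without inflation, they are known for smooth, strongly
convex action sets \cite{AJP}.

\medskip
{\bf Failure over a Bounded Horizon:} Hamidi and Bayati \cite{HB} show
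that the uninflated algorithm can have linear regret for
$T\le e^{\Omega(d)}$. Their examples make the optimal action very
unlikely to be tried, which delays learning. They do not show that
learning is prevented.

\medskip
Our main result is that consistency fails. The counterexample has a
fixed dimension and a fixed parameter of unit norm. The likelihood is
correct, the prior has full support, and the action sets are i.i.d., so
no adversary reacts to the learner. Nevertheless, with positive
probability, an action that is strictly optimal in a constant fraction
of the rounds is played only finitely often.

Bad luck at the start cannot by itself have this effect. To be played
only finitely often, the good action must look bad by about
$\sqrt{2\log T}$ posterior standard deviations. False evidence
therefore has to keep arriving at every time scale. We design action
sets on which the algorithm produces this evidence by itself. In a fixed
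dimension every unlucky configuration eventually occurs, so much of the
proof shows that the mechanism recovers from all of them.

\medskip
\noindent{\bf Related Work:} The closest result is \cite{HB}. Zhang
\cite{Zhang} gives a lower bound for finite model classes, with linear
regret up to a horizon comparable to the number of models.

The statistical effect that we exploit is due to Lai and Wei \cite{LW}.
They showed that least squares can be inconsistent when the regressors
depend on past noise and the smallest eigenvalue of the design grows
only logarithmically. See \cite{Lat} for a related lower bound on
confidence sets. In those examples the design rule is chosen freely.
Here it is dictated by Thompson sampling, whose randomization works
against the effect. Incomplete learning is well known for greedy rules
\cite{LR,KZ}, and has recently been studied for smooth decision rules in
correctly specified linear models \cite{KKY}. Classical examples of
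Bayesian inconsistency \cite{DF} use infinite-dimensional parameters.

\section{Setup and Notation}

In round $T=1,2,\dots$ the learner sees a compact subset
$\mathcal{A}_T$ of the unit ball of $\mathbb{R}^d$, plays
$a_T\in\mathcal{A}_T$, and receives the reward
$\ip{\theta^*}{a_T}+\eps_T$. The regret is
\[
R_T:=\sum_{r\le T}\Big(\max_{a\in\mathcal{A}_r}\ip{\theta^*}{a}-\ip{\theta^*}{a_r}\Big).
\]
Algorithm~\ref{alg:ts} includes an inflation factor $\iota$. For
$\iota=1$ it samples from the exact posterior of the prior
$\mathcal{N}(0,I)$. We write $\Phi$ for the standard normal
distribution function.

\begin{algorithm}[ht]
\caption{Linear Thompson Sampling}\label{alg:ts}
{\bf Parameter:} $\iota\ge1$. \quad
{\bf Initialization:} $V_0=I$, $\hat\theta_0=0$.

{\bf for} $T=1,2,\dots$
\begin{enumerate}
\item Draw $\tilde\theta_T\sim\mathcal{N}(\hat\theta_{T-1},\iota^2V_{T-1}^{-1})$.
\item Play $a_T\in\arg\max_{a\in\mathcal{A}_T}\ip{\tilde\theta_T}{a}$ and observe its reward $y_T$.
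\item Set $V_T=V_{T-1}+a_Ta_T^\top$ and $\hat\theta_T=V_T^{-1}\sum_{r\le T}y_ra_r$.
\end{enumerate}
{\bf end for}
\end{algorithm}

\section{Regret Performance: Overview}

This section is heuristic; the proofs do not rely on it.

One coordinate $b$ of the parameter is truly $0$. We arrange for the
posterior to believe that $b\approx1$, in which case a good action looks
bad. Suppose that $b$ is measured only together with a nuisance
coordinate $u$, also truly $0$, through noisy observations of $u-bp$.
We call $p$ the \emph{slope} of the observation. If the slopes converge
to a limit $c$, the false parameter $(u,b)=(c,1)$ explains the data
almost as well as the truth. If $c$ is itself selected by the noise, the
false parameter can explain the data better.

We let the noise select $c$ in a Cantor set, one digit at a time. Rescale
so that the current digit chooses between $-1$ and $+1$, and suppose the
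posterior believes $b=\beta$. Let $W$ be the posterior precision of $u$
and $S/W$ its posterior mean. Then $dS=\beta p\,dW+dN$, where $N$ is a
Brownian motion. We aim for the rule
\begin{equation}\label{eq:rule}
p=0\ \text{ while } W<w_*,\qquad p=\sgn S\ \text{ afterwards}.
\end{equation}
Under this rule $S/W$ converges to $\beta\vs$ for a random sign $\vs$.
The digit adds $\int(\vs-p)\,dN-\beta\int(\vs-p)^2\,dW$ to the derivative
of the log-likelihood at $b=\beta$. By It\^o's formula, this has mean
\begin{equation}\label{eq:D}
D(\beta)=\E\big[|N|\,(1-e^{-2\beta|N|})\big]-\beta w_*,\qquad N\sim\mathcal{N}(0,w_*).
\end{equation}
For a suitable $w_*$, $D$ is positive just below $1$ and negative just
above it. The false belief is therefore \emph{stable}.

Thompson sampling cannot read $\sgn S$ directly, because it sees only a
noisy sample. We therefore attach informative actions to samples far out
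in the tails. A sample that exceeds a distant threshold almost always
does so on the side of the posterior mean, and this implements
\eqref{eq:rule}.

Each digit multiplies the elapsed time by a constant and adds a constant
to the precision of $b$. With $m$ copies of the mechanism, that precision
is of order $m\log T$. For large $m$ the probability of sampling $b$ near
its true value is summable in $T$.

\section{Regret Performance: Formal Results}

The counterexample satisfies two standard assumptions, both favourable
to the learner.

\begin{assumption}[Correct likelihood]\label{ass:noise}
The noise variables $\eps_T$ are i.i.d.\ $\mathcal{N}(0,1)$.
\end{assumption}

\begin{assumption}[Stochastic contexts]\label{ass:iid}
The sets $\mathcal{A}_T$ are drawn uniformly from a finite list,
independently of each other and of all other randomness.
\end{assumption}

\begin{thm}[Inconsistency of Linear Thompson Sampling]\label{thm:main}
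For every $\iota\ge1$ there are a dimension $d$, a unit vector
$\theta^*\in\mathbb{R}^d$ and a list of $d$ compact subsets of the unit
ball such that, under Assumptions~\ref{ass:noise}--\ref{ass:iid},
Algorithm~\ref{alg:ts} satisfies
\[
\P\Big[\liminf_{T\to\infty}\frac{R_T}{T}\ge\frac1{4d}\Big]>0 .
\]
In particular, $\liminf_{T\to\infty}\E[R_T]/T>0$.
\end{thm}

Appendix~\ref{app:main} gives the instance and reduces the theorem to a
statement about one copy of the mechanism. Appendix~\ref{app:block}
proves that statement. The two corollaries below are proved in
Appendix~\ref{app:cor}.

\subsection{Concentration on a Wrong Parameter}

The failure occurs although the information grows without bound in
every direction.

\begin{corollary}[Posterior inconsistency]\label{cor:post}
On the instance of Theorem~\ref{thm:main}, with positive probability,
$V_T^{-1}\to0$ and $\liminf_T\|\hat\theta_T-\theta^*\|\ge0.9$.
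\end{corollary}

\subsection{Deterministic Action Sets}

\begin{corollary}[Oblivious contexts]\label{cor:obl}
For every $\iota\ge1$ there are $d$, a unit vector $\theta^*$ and one
deterministic sequence of action sets for which
$\liminf_T\E[R_T]/T>0$.
\end{corollary}

\section{Discussion \& Future Work}

Exact Thompson sampling can fail to learn a correctly specified linear
model. No frequentist bound of the form $C(\text{instance})\cdot o(T)$
holds for it in general, even with i.i.d.\ contexts. The null set of
parameters left out by Bayesian analyses can be nonempty.

The result is qualitative. The dimension is a very large constant that
depends on $\iota$, we give no useful lower bound on the failure
probability, and most of the action sets are infinite. We do not
determine the smallest dimension in which the failure occurs. We also use
more than one action set. Our proof does not cover a single fixed set,
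the case for which a regret bound is asked in \cite{Eff}.

\newpage
\appendix
\noindent{\bf\Large Appendices}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Throughout, $c$ and $C$ denote positive constants that depend only on
$\iota$.

\subsection{The instance}

{\bf Constants:} For $N\sim\mathcal{N}(0,w)$ put
$D_0(w)=\E[|N|(1-e^{-2|N|})]-w$. This function is analytic on
$(0,\infty)$, equals $w+o(w)$ near $0$, and is at most $\sqrt w-w$. Its
zeros are isolated, so it changes sign from positive to negative at
$w_*:=\sup\{w:D_0(w)>0\}\in(0,1]$. The function in \eqref{eq:D} is
$D(\beta)=D_0(\beta^2w_*)/\beta$. Fix $\delta\in(0,10^{-8}]$ such that
$D>0$ on $[1-\delta,1)$ and $D<0$ on $(1,1+\delta]$.

Let $K=10^4$, let $Z$ be a sufficiently large constant, and set
\begin{gather*}
z=Z/\iota,\quad L=2Z,\quad w_1=Z^{1/8},\quad y_0=Z^{1000},\quad
h^2=e^{w_1z^2},\quad g^2=h^2e^{3w_*z^2/2},\quad \Lambda=g^{100},\\
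\rho_k=\Lambda^{-k},\qquad A_k=g^{-k-1},\qquad \Delta_k=(A_k\rho_k)^2 .
\end{gather*}
Note that $\log\Lambda\le Z^3$.

\medskip\noindent
{\bf Switches:} Take an infinite binary tree whose root has level $1$ and
centre $0$. A node $\nu$ of level $k$ has children $\nu\pm$ with centres
$c_\nu\pm\rho_k$. A \emph{switch} has a type ($1$ or $2$), a site $\pi$,
a length $\ell$ and a slope $p$. Each node $\nu$ of level $k$ owns the
following switches, where a column with signs describes two switches.
\[
\begin{array}{c|ccc|cccc}
&\multicolumn{3}{c|}{\text{type }1}&\multicolumn{4}{c}{\text{type }2}\\\hline
(\pi-c_\nu)/\rho_k&0&\pm\frac12&\pm(L+1)&\pm\frac34&\pm(1-\frac L\Lambda)&\pm(1+\frac L\Lambda)&\pm Z\\[2pt]
\ell/A_k&36&2&h+1&19&1&1&h\\[2pt]
(p-c_\nu)/\rho_k&0&\mp\frac K2&\pm1&\pm\frac{K-1}{19}&\pm1&\pm1&\pm1
\end{array}
\]
There are two further switches of type $2$, with sites $\pm L\rho_1$,
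length $A_0$ and slope $0$. For a set $O$ of switches of type $\sigma$,
which we call the switches that are \emph{on}, put
\[
v=\sum_O\ell-\tfrac12\sum_{\text{type }\sigma}\ell,\qquad
x=\sum_O\ell p,\qquad \psi=\sum_O\ell(\pi-p)-\psi_\sigma .
\]
Here $\psi_\sigma$ is the sum of $\ell(\pi-p)$ over the type-$\sigma$
switches with sites to the left of a limit point of the centres. By the
symmetry of the table, it does not depend on the limit point.

\medskip\noindent
{\bf Action sets:} Let $d=2m+2$, with $m$ chosen later. Write
\[
\theta=(\gamma,b,\sqrt2\alpha_1,\sqrt2u_1,\dots,\sqrt2\alpha_m,\sqrt2u_m),
\qquad \theta^*=(1,0,\dots,0).
\]
We identify an action with its mean reward, a linear function of
$\theta$. The list consists of:
\begin{itemize}
\item the \emph{calibration set} $\{\gamma\}$;
\item the \emph{test set} $\{0,\ \gamma/4-b/2\}$;
\item for each \emph{block} $i\le m$ and each type $\sigma$, the set of
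actions $\alpha_i+u_iv-bx-\gamma\psi$ as $O$ varies.
\end{itemize}
The series converge absolutely and $|v|,|x|,|\psi|\le2/g$, so these are
compact subsets of the unit ball. Playing $0$ in the test set has regret
$1/4$.

\subsection{The posterior of one block}

Number the rounds of a block by $t=3,4,\dots$. The prior on
$(\alpha_i,u_i)$ is equivalent to two fictitious rounds $t=1,2$ with
$v=\pm1$ and $x=\psi=\eps=0$. Bars denote averages over the rounds of the
block so far. Put
\[
W^\circ=\sum(v-\bar v)^2,\qquad \Gamma^\circ=\sum(v-\bar v)x,\qquad
B^\circ=\sum(v-\bar v)\eps .
\]
Round $t$ adds $\frac{t-1}t(v_t-\bar v_{t-1})(x_t-\bar x_{t-1})$ to
$\Gamma^\circ$, and similarly for the other two sums.

Given $(\gamma,b)$, the posterior of $(\alpha_i,u_i)$ comes from
regressing $\eps+bx+(\gamma-1)\psi$ on $(1,v)$. So for $b>0$ the sampled
value of $u_i/b$, which we call the \emph{position}, is
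\begin{equation}\label{eq:pos}
\tilde c=\hat c+\frac{B^\circ}{bW^\circ}+\frac{\xi+\omega}{b\sqrt{W^\circ}},
\qquad \hat c:=\frac{\Gamma^\circ}{W^\circ}.
\end{equation}
Here $\xi\sim\mathcal{N}(0,\iota^2)$ is fresh, and
$\omega=(\gamma-1)\sum(v-\bar v)\psi/\sqrt{W^\circ}$. The chosen action
turns a switch of the current type on exactly when
\begin{equation}\label{eq:on}
\tilde c>p+(\gamma/b)(\pi-p).
\end{equation}
Let $\Pi$ be the orthogonal projection onto the span of the vectors
$(1)_{r\le t}$ and $(v_r)_{r\le t}$, and let $x^\perp=x-\Pi x$. The
\emph{score} and \emph{information} of the block are
\[
s_t=-\ip{\eps}{x^\perp},\qquad \lambda_t=\|x^\perp\|^2 .
\]
The information is nondecreasing in $t$.

We analyse a block driven by an external input $(b,\gamma,\omega)$. Let
$t_k=\lceil\Lambda/\Delta_{k-1}\rceil$, and call $(t_k,t_{k+1}]$
\emph{window $k$}. The input is \emph{admissible} if it equals $(1,1,0)$
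up to $t_1$ and the following conditions hold.
\begin{itemize}
\item In every round, $\xi$, the uniformly random type and $\eps$ are
independent of each other, of the past and of the current input.
\item In window $k$, $|b-1|\le\delta$ and $|\gamma-1|,|\omega|\le\delta/k$.
\item There are $\beta_k\in[1-\delta,1+\delta]$, known at time $t_k$,
with $|\beta_{k+1}-\beta_k|\le k^{-2/3}$ and
$\E[\,|b-\beta_k|\mid\text{past}]\le Ck^{-1/3}$ in window $k$.
\end{itemize}
The block follows \eqref{eq:pos}--\eqref{eq:on}, with one exception.
Suppose that $|\hat c-c_\nu|\le\rho_k/4$ for a node $\nu$ of level $k$,
and that $\rho_k^2W^\circ>k^{0.01}$. Such a node is unique. The round is
then \emph{overridden at $\nu$}: its position is set to
$c_\nu\pm\rho_k/4$, on the side of $c_\nu$ where $\hat c$ lies.

Write $s_{[k]}$ and $\lambda_{[k]}$ for the increments over window $k$.

\begin{proposition}[Drift of one block]\label{prop:block}
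Let $\epsilon>0$. For large enough $Z$ and every admissible input, the
following holds almost surely. Only finitely many rounds are overridden,
and for all large $n$, with $n'=n+\lceil n^{3/4}\rceil$:
\begin{enumerate}
\item[(i)] $\big|\sum_{n\le k<n'}\big(s_{[k]}-\beta_k\lambda_{[k]}-D(\beta_k)\big)\big|\le\epsilon(n'-n)$;
\item[(ii)] $w_*(n'-n)/4\le\sum_{n\le k<n'}\lambda_{[k]}\le Cy_0^3(n'-n)$;
\item[(iii)] $s_t$ and $\lambda_t$ vary by at most $n^{0.01}$ over
$[t_n,t_{n+1}]$, and $\sum_{t\le t_{n+1}}\psi_t^2\le n^2$.
\end{enumerate}
\end{proposition}

\subsection{From one block to the theorem}

Fix $Z$ by Proposition~\ref{prop:block}, with
$2\epsilon=\min\{|D(\beta)|:\delta/4\le|\beta-1|\le\delta\}$.

\medskip\noindent
{\bf An auxiliary process:} This process always plays $0$ in the test
set. Let $\mathsf{s}$ be the sum of the block scores, and let
$\mathsf{I}$ be one plus the sum of the block informations. Given the
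sampled $\tilde\gamma$, the sampled $b$ is
\[
\tilde b=\mu+\mathsf{I}^{-1/2}\xi',\qquad
\mu=\Big(\mathsf{s}-(\tilde\gamma-1)\sum_{\text{blocks}}\ip{\psi}{x^\perp}\Big)\Big/\mathsf{I},
\qquad \xi'\sim\mathcal{N}(0,\iota^2).
\]
A block in its window $k$ receives the following input. Clip
$\tilde\gamma$ and $\omega$ to their admissible ranges. Let $\beta$ be
$\mu$ clipped to
$[1-\delta,1+\delta]\cap[\beta_k-k^{-2/3},\beta_k+k^{-2/3}]$, where
$\beta_k$ is the value of $\beta$ in round $t_k$ of that block and
$\beta_1=1$. Let $b$ be $\beta+\min(\mathsf{I}^{-1/2},k^{-1/3})\xi'$,
clipped to $[1-\delta,1+\delta]$. This input is admissible. We show that,
almost surely, the clipping eventually has no effect.

By \cite[Theorem 2]{APS}, for any adaptive choice of actions, with
probability at least $1-\eta$ we have
$\|\hat\theta_T-\theta^*\|_{V_T}\le1+\sqrt{2\log(1/\eta)+\log\det V_T}$
for all $T$. Hence $\|\tilde\theta_{T+1}-\theta^*\|_{V_T}=O(\sqrt{\log T})$
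almost surely. The calibration rounds then give
$|\tilde\gamma-1|=O(\sqrt{\log T/T})$. By (iii) and Cauchy--Schwarz, both
$\omega$ and $\mu-\mathsf{s}/\mathsf{I}$ are $O(T^{-1/3})$.

Let $\hat b_n$ be the value of $\mathsf{s}/\mathsf{I}$ at time
$T=(m+1)t_n$. For large $n$, every block is then in window $n-1$ or $n$.
By (ii), $mw_*n/5\le\mathsf{I}=O(n)$ at this time. By (iii),
$\mathsf{s}/\mathsf{I}$ is $O(n^{0.01})$ and moves by $O(n^{-0.98})$ per
window. The value $\beta$ may move by $n^{-2/3}$ per window, and
$\sum n^{-2/3}=\infty$. So from some time on, $\beta$ equals $\mu$
clipped to $[1-\delta,1+\delta]$.

Summing over the blocks,
\[
\mathsf{I}\cdot(\hat b_{n'}-\hat b_n)=\sum_{\text{blocks}}\ \sum_{n\le k<n'}
\big(s_{[k]}-\hat b_n\lambda_{[k]}\big)+O(n^{0.02}),
\]
where $\mathsf{I}$ is taken at the later time. Suppose that
$\hat b_n\le1-\delta/4$. Then each $\beta_k$ in the sum equals
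$\max(\hat b_n,1-\delta)+o(1)$. By (i) and (ii), $\hat b_{n'}-\hat b_n$
is at least a positive constant times $(n'-n)/n$. The symmetric statement
holds if $\hat b_n\ge1+\delta/4$. The ratios $(n'-n)/n$ have a divergent
sum over consecutive stretches, while the movement within one stretch
tends to zero. Therefore $|\mu-1|\le\delta/2$ from some time on.

Since $n\sim\log T/(2\log(g\Lambda))$, we can choose $m$ so that
$\mathsf{I}\ge100\iota^2\delta^{-2}\log T$ eventually. Also
$|\xi'|\le3\iota\sqrt{\log T}$ eventually. Thus $|\tilde b-1|<\delta$ from
some time on, and no clipping or override takes place. In particular,
Algorithm~\ref{alg:ts} would itself play $0$ in the test set.

\medskip\noindent
{\bf Return to the algorithm:} There is therefore a $T_0$ such that, with
positive probability, every auxiliary action after $T_0$ is the action of
Algorithm~\ref{alg:ts} for the same sample.

The limit points of the sites form a Lebesgue-null set. So an auxiliary
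block action almost surely turns on exactly the switches with sites to
the left of some point $u$ outside the closure of the sites. There are
countably many such actions. Each is the unique maximizer for all
parameters with $(\gamma,b,u_i)$ near $(1,1,u)$, so
Algorithm~\ref{alg:ts} gives it positive probability after any history.
The same holds for the action $0$ in the test set.

Hence the law of the auxiliary history up to $T_0$ is absolutely
continuous with respect to the law of the true history. From a common
history, run both processes with the same randomness. With positive
probability they agree forever. On that event the algorithm plays $0$ in
every test round, and test rounds have frequency $1/d$. This proves the
first claim of the theorem. The second follows from Fatou's lemma. \qed

\section{Proof of Proposition~\ref{prop:block}}\label{app:block}

\subsection{Geometry}

For a node $\nu$ of level $k$, \emph{the units of $\nu$} are
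\[
\Delta=\Delta_k,\qquad\tau=t\Delta,\qquad q=\frac{v-v_\nu}{A_k},\qquad
f=\frac{x-x_\nu-c_\nu(v-v_\nu)}{A_k\rho_k},
\]
\[
W=\sum(q-\bar q)^2\Delta,\qquad \Gamma=\sum(q-\bar q)f\Delta,\qquad
B=\sum(q-\bar q)\eps\sqrt\Delta .
\]
The offsets $v_\nu,x_\nu$ are fixed by the table below. Positions are
measured from $c_\nu$ in multiples of $\rho_k$. Then \eqref{eq:pos} holds
with $W,\Gamma,B$ in place of $W^\circ,\Gamma^\circ,B^\circ$. The
quantities $W=\rho_k^2W^\circ$ and $B=\rho_kB^\circ$ depend only on the
level. Up to rounding, window $k$ is $1/(g^2\Lambda)<\tau\le\Lambda$.

For admissible inputs, the thresholds \eqref{eq:on} are in the same order
as the sites. The threshold for site $0$ is exactly $0$, and those for
sites $\pm\frac12,\pm\frac34$ are within $10^{-3}$ of their sites. We name
ranges of positions by the sites of the switches that bound them. The
\emph{span} of $\nu$ is $(-L-1,L+1)$ and its \emph{core} is $(-Z,Z)$.
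Adding up switches gives the following values of $(q,f)$, where
$e\le3h/g$ is the total length, in either type, of a child's subtree.
\[
\begin{array}{l|c|c}
\text{position}&\text{type }1&\text{type }2\\\hline
\text{\emph{middle}: }(0,\frac12)&(18,K)&(0,-K)\\[1pt]
\text{\emph{ramp}: }(\frac12,\frac34)&(20,0)&(0,-K)\\[1pt]
\text{from }\frac34\text{ to the span of }\nu+&(20,0)&(19,-1)\\
\text{from the span of }\nu+\text{ to }Z&(20+e,e)&(21+e,1+e)\\
(Z,L)&(20+e,e)&(21+e+h,1+e+h)
\end{array}
\]
For negative positions, replace $q$ by $-q$. A round is \emph{near} $\nu+$
if its position is in $(\frac34,Z)$, and symmetrically for $\nu-$. All
non-fictitious rounds are near the root. The \emph{contrast} $\kappa$ of a
round is the absolute difference between the values of $q$ for the two
types at its position. The tables give the following facts.
\begin{enumerate}
\item[(G1)] All rounds lie on the graph of one Lipschitz function $x(v)$
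on $[-1,1]$, obtained by linear interpolation. The subtree of $\nu$
occupies an interval $J_\nu$ on which $|x'-c_\nu|\le(K+1)\rho_k$. Extend
$J_\nu$ by $A_{k-1}$ on both sides to get $J^+_\nu$. Rounds near $\nu$
have $v\in J^+_\nu$. On $J^+_\nu\setminus J_\nu$ the graph lies on a
single line of slope $c_\nu$. Let $F_\nu$ be $x$ minus this line. In the
units of $\nu$, $F_{\nu\pm}=(f\mp q+20)\sqrt\Delta$.
\item[(G2)] Outside the spans of the nodes of level $k+1$, $\kappa\ge1$.
\item[(G3)] Near $\nu$, $|q|\le2g$ and $|f|\le C(1+|q|)$. Near $\nu$ but
outside its core, $1+|q|\le2\kappa$. In the core, $|q|\le22$, and the
average of $f$ over the two types lies in $[-K/2,1]$.
\item[(G4)] In every non-fictitious round,
$|q|+|f|\le Cg(1+|\tilde c|)^2$.
\end{enumerate}
For (G4), suppose the deepest ancestor of $\nu$ that the round is near has
level $j<k$. Then $|\tilde c|\ge\Lambda^{k-j}/5$,
$|q|\le Cg^{k-j+1}$ and $|f|\le C\Lambda^{k-j}(1+|q|)$.

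Call the set $|\bar q|\le23$, $-K/2-2\le\bar f\le2$ \emph{the box}. In a
middle round on side $\pm$, the average of $(q-\bar q)(f-\bar f)$ over the
two types is $\mu_\pm=\pm9K-(\pm9-\bar q)\bar f$. In the box,
\begin{equation}\label{eq:push}
\pm\mu_\pm\ge9K-14(K/2+2)\ge1.9K,\qquad (q-\bar q)^2\le41^2 .
\end{equation}
Thus middle rounds push $\Gamma$ away from zero.

For a path $\nu_1,\nu_2,\dots$ from the root, let $U_j$ be the sum of
$(1+q^2)\Delta$, in the units of $\nu_j$, over all rounds not near
$\nu_{j+1}$. For $j=0$ use $q=v/A_0$, so that $U_0\le4$. Put
$H_k=\sum_{j<k}\Lambda^{j-k}U_j$.

\begin{lemma}[Earlier levels]\label{lem:old}
In the units of $\nu_k$, $|\Gamma|\le4KW+CH_k$ at all times. The sum of
$(1+|q|)(1+|q|+|f|)\Delta$ over the rounds not near $\nu_k$ is at most
$CH_k$.
\end{lemma}
\begin{proof}
Let $w(y)=\sum_r(v_r-\bar v)\one\{v_r>y\}\ge0$. Then $\int w=W^\circ$ and
$\int x'w=\Gamma^\circ$. By (G1),
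\[
|x'(y)-c_{\nu_k}|\le4K\Big(\rho_k+\sum_{j<k}\rho_j\one\{y\notin J^+_{\nu_{j+1}}\}\Big).
\]
The integral of $w$ outside $J^+_{\nu_{j+1}}$ is $\sum(v_r-\bar v)G_r$,
where $G_r$ is the signed distance from that interval to $v_r$. Put
$a_r=A_j+|v_r-v_{\nu_j}|$, and let $\sum'$ run over the rounds not near
$\nu_{j+1}$. In those rounds $|G_r|\le Ca_r$, and in all others $G_r=0$.
Moreover $|v_r-\bar v|\le a_r+22A_j+t^{-1}\sum'a$. By Cauchy--Schwarz the
integral is at most $C\sum'a^2\le CU_j/\rho_j^2$. This gives the first
claim.

For the second, take a round near $\nu_j$ but not near $\nu_{j+1}$, with
$j=0$ for the fictitious rounds. Let $q_j$ be its coordinate in the units
of $\nu_j$. By (G1),
\begin{equation}\label{eq:convert}
\Lambda^{k-j}(1+|q|)\sqrt{\Delta_k}+|f|\sqrt{\Delta_k}\le C(1+|q_j|)\sqrt{\Delta_j}.
\end{equation}
Summing over these rounds and over $j<k$ finishes the proof.
\end{proof}

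\subsection{Control of the randomness}

Call a round \emph{exceptional} at level $k$ if
$|\xi|>(y_0+\tau)^{0.03}$. A \emph{zone sum} of a node runs over the
rounds up to $t$ whose positions lie in its core, or in one given middle
or ramp. Its terms are one of $q\Delta$, $f\Delta$, $q^2\Delta$,
$qf\Delta$, or the increments of $\Gamma$ or $W$ in rounds that start in
the box.

\begin{lemma}\label{lem:lln}
Almost surely there are finite numbers $\Xi$ and $\Xi_k$, with $\Xi_k=1$
for large $k$, such that at every level $k$ and at all times:
\begin{enumerate}
\item[(a)] $W+\rho_k^2\Xi$ is at least $\frac1{10}\sum\kappa^2\Delta$, at
least $c\tau$ if $\tau\le2\Lambda$, and at least $c\tau^{0.98}$ if
$\tau\ge1$;
\item[(b)] the sum of $\Lambda(1+|\xi|)^4(1+\tau)\Delta$ over exceptional
rounds is at most $\Xi_k$;
\item[(c)] averaging each term over the two types changes any zone sum by
at most $(\Xi_k+\tau)^{0.53}$.
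\end{enumerate}
\end{lemma}
\begin{proof}
(a) An increment $X$ of $W^\circ$ lies in $[0,1]$, so
$\E e^{-X}\le e^{-0.6\E X}$ under any conditioning. The resulting
nonnegative supermartingale is almost surely bounded. Thus $W^\circ$ is at
least $0.6$ times the sum of the conditional means, minus a finite
constant. Given the position, the mean increment of $W$ is at least
$\kappa^2\Delta/6$. This gives the first bound.

The spans of level $j+1$ have length at most $3L\rho_{j+1}$ and are at
least $\rho_j$ apart. While $W^\circ\le c(L\rho_{j+1})^{-2}$, the Gaussian
position avoids them with probability at least $1/2$. An overridden
position avoids them too, since the override then has level at most $j$.
By (G2), taking $j=k+i$,
\[
W+\rho_k^2\Xi\ge c\min(g^{-2i}\tau,\ \Lambda^{2i+2}/L^2)\qquad(i\ge0).
\]
Take $i=0$ for the second bound and $i=\lfloor\log_\Lambda\tau\rfloor$ for
the third.

(b) The terms are independent. Their sum has mean at most $1/2$ and
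variance at most $\Delta_k$. Apply Chebyshev's inequality and
Borel--Cantelli.

(c) The difference is a martingale with increments at most $C\Delta_k$.
By Azuma's inequality it exceeds $(1+\tau)^{0.53}$ at a given time with
probability at most $2\exp(-c(1+\tau)^{0.06}/\Delta_k)$. This is summable
over all times, nodes and levels.
\end{proof}

Let $y\ge y_0$ be a power of two. Level $k$ \emph{stalls at $y$} if, for
some node of that level, all of the following hold throughout
$2y\le\tau\le3y$:
\begin{itemize}
\item $y\le W\le\min(2000y,k^{0.01})$, $|\Gamma|,|B|\le y^{0.55}$, and
$t\bar\eps^2\le y^{0.2}$;
\item $(\bar q,\bar f)$ is in the box;
\item $\bar q$, $\bar f$ and $W/y$ vary by at most $y^{-0.39}$ over any
$\tau$-interval of length $y^{0.6}$.
\end{itemize}

\begin{lemma}[Stalling is rare]\label{lem:stall}
Given the history up to $t_k$, level $k$ stalls at $y$ with probability at
most $2^{-\lfloor y^{0.4}\rfloor}$.
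\end{lemma}
\begin{proof}
We may assume $k\ge y^{100}$. The node is determined at $\tau=2y$. It
suffices to show that the conditions survive each successive interval of
length $y^{0.6}$ with conditional probability at most $1/2$. No round is
overridden while they hold.

Put $S=\beta_k\Gamma+B$. The interval lies within $\log k$ windows of
window $k$, so $\E[|b-\beta_k|\mid\text{past}]\le Ck^{-1/3}$. The position
is therefore positive with probability $\Phi(S/(\iota\sqrt W))+O(1/y)$. It
leaves the two middles only if $|\xi|\ge c\sqrt y$. By (G4), this
contributes at most $\Delta/y$ to each of the first three moments of the
increment $dS$.

Freeze $W$ and $\mu_\pm$ at the start of the interval, and set
\[
G(S)=\beta_k\big[\mu_-+(\mu_+-\mu_-)\Phi\big(S/(\iota\sqrt W)\big)\big].
\]
While the conditions hold, the conditional moments satisfy
\[
\E\,dS=\big(G(S)+O(y^{-0.39})\big)\Delta,\qquad
c\Delta\le\E(dS)^2\le C\Delta,\qquad \E|dS|^3\le C\Delta^{3/2}.
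\]
By \eqref{eq:push}, $G$ has a zero $S_*=O(\sqrt y)$, and
$G(S_*+r)\sgn r\ge c\min(|r|/\sqrt y,1)$.

Let $a=y^{0.56}$ and $\varphi(r)=a\log(1+r^2/a)$, where $r=S-S_*$ and
$|r|\le3y^{0.55}$. We have $|\varphi'|\le\sqrt a$, and $\varphi''$ and
$\varphi'''$ are bounded. If $r^2\le a/2$, then $\varphi''\ge c$ and
$\varphi'G\ge0$. Otherwise
$\varphi'G\ge ca\min(y^{-1/2},1/|r|)\ge cy^{0.01}$. In both cases the mean
increment of $\varphi$ is at least $c\Delta$. Since $\varphi\le a\log y$,
optional stopping bounds the mean survival time by $Ca\log y$. Markov's
inequality completes the proof.
\end{proof}

For $k\ge1$, let $\zeta_k$ be the least $\zeta\ge y_0$ that is at least
every $y$ at which level $k$ stalls and that satisfies the following
conditions. Sums run over $t_k<r\le t$, in the units of level $k$.
\begin{enumerate}
\item[(N1)] $\big|\sum\frac{r-1}r(q_r-\bar q_{r-1})\eps_r\sqrt\Delta\big|\le(\zeta+W)^{0.52}$ for all $t$.
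\item[(N2)] $(\sum\eps_r)^2\le t\,(\zeta^{0.01}+\log^2(1+\tau))$ for all $t$.
\item[(N3)] Rank the nodes of level $k+1$ by the distance of their centres
from $\hat c$ at time $t_k$. For every $i$, the node $\nu$ of rank $i$
satisfies $|\sum\eps_rF_\nu(v_r)|\le\zeta+i+\sum F_\nu(v_r)^2$ for
$t\le t_{k+1}$.
\end{enumerate}
The sums are martingales with conditionally Gaussian increments. Apply the
exponential maximal inequality, over dyadic ranges of $W$ for (N1) and of
$t$ for (N2). Together with Lemma~\ref{lem:stall}, this gives
\begin{equation}\label{eq:tail}
\P[\zeta_k>y\mid\text{history up to }t_k]\le\exp(-y^c)\qquad(y\ge y_0).
\end{equation}
Define
\[
Y_k=\max_{0\le j\le k}\Lambda^{-(k-1-j)_+/4}\zeta_j,\qquad \bar Y_k=Y_{k-1}+Y_k .
\]
Then $Y_j\le\Lambda^{(k-j)/4}Y_k$ for $j\le k$. Here $\zeta_0\ge y_0$ is a
finite random number, chosen so large that
$Y_k^{0.1}\ge\Xi_k+\rho_k^2\Xi$ for all $k$, and that
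$(\sum\eps)^2\le\zeta_0^{0.01}$ and $|B^\circ|\le\zeta_0^{0.5}$ at time
$t_1$. By \eqref{eq:tail}, almost surely $Y_k\le(\log k)^C$ for large $k$.

\subsection{The position follows a path}

\begin{lemma}\label{lem:track}
There is a constant $C_1$, independent of $Z$, for which almost surely
some path $\nu_1,\nu_2,\dots$ has the following properties for every
$k\ge1$, in the units of $\nu_k$.
\begin{enumerate}
\item[(a)] For $t\ge t_k$, $t\bar\eps^2\le C(Y_k+\tau)^{0.01}$ and
$|B|\le(Y_k+W)^{0.53}$. At time $t_k$, $|B|\le\Lambda^{-0.4}Y_k^{0.53}$.
\item[(b)] $U_k\le C_1Y_k$. The same sum with each term multiplied by
$1+\tau$ is at most $CY_k^3$.
\item[(c)] No round is overridden at level $k$ once $W\ge CY_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $k$. Suppose that $\nu=\nu_k$ has been found, and
write $Y=Y_k$. The induction hypothesis gives $H_k\le\Lambda^{-1/2}Y$ for
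large $Z$. Hence the constants in Steps 2--5 do not depend on $C_1$.

\emph{Step 1: noise.} Summing (N2) over the earlier windows gives the
bound on $\bar\eps$. At time $t_k$, in the units of level $k-1$, we have
$W\le U_{k-1}+C\Lambda$. Part (a) at that level, divided by $\Lambda$,
gives the bound on $B$ at time $t_k$. For later times, (N1) and
Cauchy--Schwarz give
\[
|B_t-B_{t_k}|\le(Y+W)^{0.52}+\Big(W\sum_{t_k<r\le t}\bar\eps_{r-1}^2\Big)^{1/2}.
\]
The last sum is at most $C(Y+\tau)^{0.02}$, and $\tau\le C(Y+W)^{1.03}$ by
Lemma~\ref{lem:lln}(a). This proves (a).

We record three consequences.
\begin{itemize}
\item If $\tau\ge Y$, then $W\ge\tau^{0.9}\ge Y^{0.9}$.
\item If $W\ge Y^{0.9}$, a non-exceptional round has
$|\tilde c-\hat c|\le10^{-3}$, unless it is overridden at a level at most
$k$. Such an override at a node other than $\nu$ puts both $\hat c$ and
$\tilde c$ outside the core.
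\item While $W\ge Y^{0.9}$ and $|\hat c|\le5K$, exceptional rounds
contribute at most $Y^{0.1}$ to $\sum(1+q^2+f^2)(1+\tau)\Delta$. This
follows from (G4) and Lemma~\ref{lem:lln}(b).
\end{itemize}

\emph{Step 2: rounds outside the core.} We claim that
\begin{equation}\label{eq:core}
\sum_{\text{outside the core}}(1+|q|)(1+|q|+|f|)\Delta\le CY .
\end{equation}
Lemma~\ref{lem:old} covers the rounds not near $\nu$. Near rounds before
$t_k$ contribute at most $C/\Lambda$. Near rounds with $W\le Y$ contribute
at most $C\sum\kappa^2\Delta\le CY$, by (G3) and Lemma~\ref{lem:lln}(a).
Once $W>Y$, Lemma~\ref{lem:old} gives $|\hat c|\le5K$, so every round
outside the core is exceptional. This proves \eqref{eq:core}.

By (G3) and Lemma~\ref{lem:lln}(c), there is now a constant $M$ such that,
for $\tau\ge MY$, $(\bar q,\bar f)$ is in the box and $W\le500\tau$.

\emph{Step 3: a side is chosen.} Take a power of two $y\in[MY,2MY]$.
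Suppose that $|\hat c|<1/3$ throughout $y\le\tau\le4y$. Then all
non-exceptional rounds in this period are middle rounds, and
$y\le W\le2000y$ on $[2y,4y]$.

Consider a non-exceptional round in $[2y,4y]$. If
$|\Gamma|\ge y^{0.55}/2$, its position has the sign of $\Gamma$, by (a).
If $W>k^{0.01}$, the same is true because of the override rule. Suppose
that $|\Gamma|\ge y^{0.55}$ or $W>k^{0.01}$ at some time in $[2y,3y]$. By
\eqref{eq:push} and Lemma~\ref{lem:lln}, $|\Gamma|$ then grows at rate at
least $K$, up to a total error $O(y^{0.53})$. At $\tau=4y$ we get
$|\Gamma|\ge0.9Ky>W/3$, a contradiction. In the remaining case level $k$
stalls at $y>\zeta_k$, which is again a contradiction.

So $|\hat c|\ge1/3$ at some time $\tau_e\in[MY,8MY]$. By symmetry assume
that $\hat c\ge1/3$, and set $\nu_{k+1}=\nu+$.

\emph{Step 4: the choice is final.} Suppose that $\hat c$ later falls to
$0.3$, and consider its last passage from $1/3$ to $0.3$. A single round
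changes $\Gamma$ and $W$ by at most $1$. So $\Gamma-W/3$ decreases by at
least $W/30-2$ during the passage. But all non-exceptional rounds of the
passage are in the positive middle. By \eqref{eq:push} and
Lemma~\ref{lem:lln}, the decrease is at most $C\tau^{0.53}$. Since
$W\ge\tau^{0.9}$, this is impossible. Hence $\hat c>0.3$ after $\tau_e$.
As $W\le CY+C\tau$, this also proves (c).

\emph{Step 5: leaving the middle and the ramp.} After $\tau_e$, in each
non-exceptional core round, the average of $q$ over the two types is at
least $9$. So $0\le\bar q\le23$ for $\tau\ge10\tau_e$. Put $F=f-q+20$, so
that $\Gamma-W=\sum(q-\bar q)F\Delta$. We split this sum into three parts.
\begin{itemize}
\item Rounds near $\nu+$ have $F=0$ outside $J_{\nu+}$. The restriction of
$F$ to $J_{\nu+}$, extended by zero, is $(4K/\Lambda)$-Lipschitz in $q$.
It contributes at least $-4KW/\Lambda$.
\item In the positive middle and ramp, the averages of $(q-\bar q)F$ over
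the types are $9(K+2)-11\bar q$ and $\bar q(K-20)/2$. Both are
nonnegative, so these rounds contribute at least $-C\tau^{0.53}$.
\item All other rounds are before $\tau_e$, exceptional, or outside the
core. They contribute at least $-CY$.
\end{itemize}
Thus $\hat c>0.76$ once $\tau\ge10\tau_e$ and $W\ge CY$.

Every round not near $\nu+$ is therefore outside the core, exceptional,
earlier than $10\tau_e$, or a round with $\kappa\ge1$ and $W\le CY$. By
\eqref{eq:core} and Lemma~\ref{lem:lln}, $U_k\le C_1Y$. For $\tau\ge Y^2$
all these rounds are exceptional, which gives the second bound in (b).
\end{proof}

By (c) and the bound $Y_k\le(\log k)^C$, only finitely many rounds are
overridden.

\subsection{Increments of the score and information}

\begin{lemma}\label{lem:inc}
Almost surely the following holds for all large $k$. With
$F=F_{\nu_{k+1}}$ and sums over window $k$,
\[
s_{[k]}=-\sum\eps F+O(\bar Y_k^2\Lambda^{-0.4}),\qquad
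\lambda_{[k]}=\sum F^2+O(\bar Y_k^2\Lambda^{-0.4}),
\]
and $|\sum\eps F|+\sum F^2\le C\bar Y_k^3$. Within the window, $s_t$ and
$\lambda_t$ vary by at most $\Lambda^4\bar Y_k^3$.
\end{lemma}
\begin{proof}
Since $x-F$ is affine in $v$,
\[
s_t=-\ip{\eps}{F}+\ip{\Pi\eps}{\Pi F},\qquad \lambda_t=\|F\|^2-\|\Pi F\|^2 .
\]
Work in the units of $\nu_k$, and let $\vs$ be the side of $\nu_{k+1}$.
Then
\[
\|\Pi F\|^2=\frac{(\sum_{r\le t}F\sqrt\Delta)^2}{\tau}+\frac{(\Gamma-\vs W)^2}{W},
\qquad \|\Pi\eps\|^2=t\bar\eps^2+\frac{B^2}{W}.
\]
In the window, both numerators in $\|\Pi F\|^2$ are at most $CY_k^2$. For
the first, use Lemmas~\ref{lem:old} and \ref{lem:track}(b), together with
$|F|\le C\sqrt\Delta/\Lambda$ near $\nu_{k+1}$. For the second, use
Lemma~\ref{lem:old} at level $k+1$ and $W\le C(Y_k+\Lambda)$.

By Lemma~\ref{lem:lln}(a), $W\ge c/\Lambda$ throughout the window and
$W\ge c\Lambda$ at its end. So at time $t_{k+1}$,
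\[
\|\Pi F\|^2\le C\bar Y_k^2/\Lambda,\qquad \|\Pi\eps\|^2\le C\bar Y_k^2\Lambda^{0.06}.
\]
These bounds also hold at time $t_k$. Indeed, they hold there for
$F_{\nu_k}$ by the same computation at level $k-1$, and
$\|F-F_{\nu_k}\|^2\le C\sum_{r\le t_k}(q^2+h^2)\Delta\le C\bar Y_k/\Lambda$.
At intermediate times both squared norms are at most
$C\Lambda^3\bar Y_k^2$.

In window $k$, the time in the units of level $j<k$ is at least
$\Lambda^{k-j}$. By \eqref{eq:convert} and Lemma~\ref{lem:track}(b),
\begin{equation}\label{eq:stray}
\sum_{\text{window }k,\text{ not near }\nu_k}(1+q^2+f^2)\Delta
\le C\sum_{j<k}\Lambda^{j-k}Y_j^3\le C\bar Y_k^3/\Lambda .
\end{equation}
The remaining rounds contribute at most $CY_k$ to $\sum F^2$. Finally, at
time $t_k$, Lemma~\ref{lem:old} gives
$|\hat c|\le4K+C\Lambda H_k\le C\bar Y_k$. So $\nu_{k+1}$ has rank at most
$C\bar Y_k$, and (N3) bounds $\sum\eps F$.
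\end{proof}

\subsection{The gain from one digit}

Let $\nu$ be the node of level $k$ whose centre is closest to $\hat c$ at
time $t_k$. Window $k$ has a \emph{regular start} if at time $t_k$, in the
units of $\nu$, we have $W\ge\Lambda^{-2}$ and
\[
\sum(1+|q|)(|q|+|f|)\Delta\le\Lambda^{-1/2},\qquad
\Big|\sum q\eps\sqrt\Delta\Big|\le\Lambda^{-1/4},\qquad t\bar\eps^2\le\Lambda^{1/4}.
\]
The \emph{guarded} window uses the same input and randomness as the actual
window, but has no overrides. In addition, once
$\sum(1+q^2+f^2)\Delta$ over its rounds not near $\nu$ exceeds
$\Lambda^{-1/2}$, all later positions are truncated to $[-2L,2L]$.

\begin{lemma}\label{lem:gain}
Let $k$ be large, and condition on a history with a regular start. The
guarded window determines an event $\mathcal{G}_k$ and a sign $\vs$ with
the following properties. Put $F=F_{\nu\vs}$ and
$X_k=-\sum\eps F-\beta_k\sum F^2$, with sums over the window. Then
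\[
\P[\mathcal{G}_k^c]\le\exp(-Z^c),\qquad
\big|\E[X_k\one_{\mathcal{G}_k}]-D(\beta_k)\big|\le CZ^{-1/4}.
\]
On $\mathcal{G}_k$ we have $|X_k|\le Z$ and $\sum F^2\ge w_*/2$, and
$\vs(\beta_k\Gamma+B)\ge W/2$ at the end of the window.
\end{lemma}
\begin{proof}
Write $\beta=\beta_k$. We say \emph{negligible} for ``at most
$\exp(-Z^c)$'', and \emph{likely} for ``except with negligible
probability''. The event $\mathcal{G}_k$ is the intersection of the
finitely many likely events below.

Two approximations are used throughout. Their errors vanish as
$k\to\infty$ with $Z$ fixed. First, since $\Delta\to0$, a sum of bounded
terms times $\Delta$ is uniformly close, in probability, to the sum of the
conditional means. Second, conditional probabilities may be computed for
the input $(\beta,1,0)$. With $S'=\beta\Gamma+B$, the position passes the
switches at $\pm Z$ and at $\pm L$ with probabilities
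\begin{equation}\label{eq:rates}
\Phi\Big(-\frac{(Z-1+\beta)W\mp S'}{\iota\sqrt W}\Big)
\qquad\text{and}\qquad
\Phi\Big(-\frac{LW\mp S'}{\iota\sqrt W}\Big).
\end{equation}

The guard makes the rounds not near $\nu$ negligible. The other rounds
are of three kinds:
\begin{itemize}
\item \emph{far} rounds, with $g\le|q|\le2g$ and $|f|\le2h$;
\item \emph{steering} rounds, with $h\le|q|\le2h$ and $f=|q|-20$;
\item \emph{small} rounds, with $|q|,|f|\le C$.
\end{itemize}
The \emph{weight} of a round is $q^2\Delta$. Summing over the window so
far, put
\[
Q=\sum q^2\Delta,\qquad N=\sum q\eps\sqrt\Delta,\qquad R=\sum qf\Delta,\qquad S=N+\beta R .
\]
Let $\sigma(w)$ be the first value of $\tau$ at which $Q\ge w$.

\emph{Step 1: centring can be ignored.} We have $W\le Q+\Lambda^{-1/2}$.
Apply \eqref{eq:rates} on the side of $S'$, to far rounds and to steering
rounds. It is likely that
\begin{equation}\label{eq:times}
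\sigma(w)\le g^{-2}e^{2z^2w+CZ}\quad(w\le w_1),\qquad
\sigma(w_1)\le h^{-2}e^{z^2w_1/2+CZw_1}\le h^{-1/2}.
\end{equation}
So small rounds are negligible up to $\sigma(w_1)$.

By (G3), $\sigma(Z^{-1/2})\ge cZ^{-1/2}g^{-2}$. From this time on, the
rounds before the window have negligible effect on $W$, $\Gamma$, $B$ and
$\sqrt t\,\bar\eps$. The window covers $O(Z^3)$ doublings of $t$, so it is
likely that $\sqrt t\,|\bar\eps|\le Z^{0.01}$ for the rest of the window.
It is also likely that $|N|\le w_1/100$ up to $\sigma(w_1)$.

Between $\sigma(Z^{-1/2})$ and $\sigma(w_1)$ we then have
$|S'|\le Cw_1$. We also have $W\ge cQ$, by (G3) and because $W$ has mean
increments at least $\kappa^2\Delta/6$. Hence a round fails to be small
with probability at most $e^{-cZ^2Q}$. It follows that
$\sigma(w_*/2)\ge g^{-2}e^{cZ^2}$, whereas
$\sigma(Z^{-1/2})\le g^{-2}e^{CZ^{3/2}}$.

So between $\sigma(w_*/2)$ and $\sigma(w_1)$, the fraction of past rounds
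that are not small is negligible. By Cauchy--Schwarz, $\sqrt\tau\,\bar q$
and $\sqrt\tau\,\bar f$ are negligible there. The same is then true of
$W-Q$ and $S'-S$.

\emph{Step 2: rule \eqref{eq:rule} is followed.} By \eqref{eq:times}, the
steering weight before $\sigma(w_*/2)$ is at most $e^{-z^2w_*/2+CZ}$.
Afterwards, by \eqref{eq:rates}, the ratio of the mean far weight to the
mean steering weight of a round is
\[
\exp\big(\tfrac32z^2(w_*-Q)+O(Zw_1)\big).
\]
Let $\sigma_0=\sigma(w_*+Z^{-1/2})$ and $\sigma_1=\sigma(w_1)$. The
steering weight before $\sigma_0$ is $O(Z^{-1/2})$, and the far weight
between $\sigma_0$ and $\sigma_1$ is negligible.

We have $\Phi(-a-r)\le e^{-ar}\Phi(-a)$ for $a,r\ge0$. So when
$|S|\ge Z^{-1/2}$, a steering round has $\sgn q=\sgn S$ except with
probability $e^{-c\sqrt Z}$. Up to negligible totals, between $\sigma_0$
and $\sigma_1$ we therefore have
\[
dR=p\,dQ,\qquad p\in\{\pm1\},\qquad p=\sgn S\ \text{ whenever }|S|\ge Z^{-1/2}.
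\]

\emph{Step 3: the digit is chosen.} Let
$\varphi(S)=Z^{-1/2}\log\cosh(\sqrt ZS)$. By Taylor's formula, its change
from $\sigma_0$ to $\sigma_1$ is, up to a negligible error,
\[
\sum\varphi'\,dN+\sum(\beta p\varphi'+\varphi''/2)\,dQ .
\]
The bracket is at least $0.98$ if $|S|\ge3Z^{-1/2}$, and at least
$c\sqrt Z$ otherwise. The first sum is likely at most $w_1/100$ in
absolute value. Also $0\le\varphi(S)\le|S|\le1.02w_1$. Hence
$|S|\ge0.95w_1$ at $\sigma_1$, and the weight spent with $|S|<3Z^{-1/2}$
is at most $Cw_1/\sqrt Z$. Let $\vs$ be the sign of $S$ at $\sigma_1$.

\emph{Step 4: the rest of the window is negligible.} Assume $\vs=1$. Stop
if the sum of $F^2$ after $\sigma_1$ reaches $e^{-\sqrt{w_1}}$. We have
\[
S'-\beta W=\sum_{r\le t}q(\beta F+\eps)\sqrt\Delta-\bar q\sum_{r\le t}(\beta F+\eps)\sqrt\Delta,
\]
and this is at most $0.06w_1$ in absolute value at $\sigma_1$. It is
likely that $N$ changes by at most $Q^{0.6}$ afterwards. Moreover
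$\tau\bar q^2\le Q+1$, and $Q\le C(W+\tau)\le CW$ by (G3) and the argument
for Lemma~\ref{lem:lln}(a). Before stopping, Cauchy--Schwarz thus gives
\[
|S'-\beta W|\le0.06w_1+Q^{0.6}+CZ^{0.01}\sqrt Q\le W/10 .
\]

We now bound $\sum F^2$. Positive steering rounds have $F=0$. Rounds near
$\nu+$ contribute at most $C/\Lambda$. Other small rounds have probability
at most $e^{-cW}$, where $W\ge c\max(w_1,\tau)$. They contribute at most
$Ce^{-cw_1}$. By \eqref{eq:rates}, the mean weight of far and negative
steering rounds is at most $e^{-W}$ times that of positive steering
rounds. They contribute at most
$C\int_{w_1}^\infty e^{-cQ}\,dQ\le Ce^{-cw_1}$.

So it is likely that stopping never occurs, and that the rounds after
$\sigma_1$ contribute negligibly to $\sum F^2$ and $\sum\eps F$. This also
proves the last claim of the lemma. The far rounds before $\sigma_0$ give
$\sum F^2\ge w_*/2$.

\emph{Step 5: the mean.} Recall that $F=(f-\vs q+20)\sqrt\Delta$, and put
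$J=N+2\beta R$. By Step 2, $\sum f^2\Delta=Q-w_*+O(Z^{-1/2})$ at
$\sigma_1$. Expanding $X_k$ and evaluating at $\sigma_1$ gives
\[
X_k=\vs J-\beta w_*-2\beta(Q-w_*)-\sum f\eps\sqrt\Delta+O(Z^{-1/2}).
\]
Let $G(S)=\sgn(S)(1-e^{-2\beta|S|})$. By Step 3, we may replace $\vs$ by
$G(S)$. Between $\sigma_0$ and $\sigma_1$, the product $G(S)J$ has
martingale part $\sum(G'J+G)\,dN$. Its drift per unit of $Q$ is
\[
J(\beta pG'+G''/2)+2\beta pG+G' .
\]
When $p=\sgn S$, this is exactly $2\beta$. Otherwise it is $O(w_1)$.
Rounds with $|S|<3Z^{-1/2}$, which include those where $G''$ jumps,
therefore cause a total error $O(w_1^2/\sqrt Z)=O(Z^{-1/4})$.

Let $N_0$ be the value of $N$ at $\sigma_0$. On the likely event we obtain
\[
X_k=G(N_0)N_0-\beta w_*+\mathcal{M}+O(Z^{-1/4}).
\]
Here $\mathcal{M}$ is the sum of the two martingales, stopped if $|J|$
exceeds $4w_1$ or $\tau$ exceeds $1$. It has mean zero and predictable
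variation at most $Cw_1^3$. In particular, $|X_k|\le Z$ is likely. By the
martingale central limit theorem, $N_0$ converges in law to
$\mathcal{N}(0,w_*+Z^{-1/2})$ as $k\to\infty$, with bounded second moment.
Take expectations, bound the contribution of $\mathcal{G}_k^c$ by
Cauchy--Schwarz, and compare with \eqref{eq:D}.
\end{proof}

\subsection{Averaging over the levels}

Suppose that $k$ is large and $\bar Y_k\le2y_0$. As in the proof of
Lemma~\ref{lem:inc}, $|\hat c|\le C\bar Y_k$ and $W\ge c/\Lambda$ at time
$t_k$, so the closest node is $\nu_k$. The start is regular by
Lemmas~\ref{lem:old} and \ref{lem:track}(a). By \eqref{eq:stray}, the
guarded window coincides with the actual one. If $\mathcal{G}_k$ also
holds, then $\nu\vs=\nu_{k+1}$, because at the end of the window $\Gamma$
has the sign of $\nu_{k+1}$ and $B/W$ is small.

Let $X_k'=X_k\one_{\mathcal{G}_k}$ after a regular start. Otherwise let
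$X_k'=D(\beta_k)$, and let $\mathcal{G}_k$ be the sure event. By
Lemma~\ref{lem:inc},
\begin{equation}\label{eq:err}
|s_{[k]}-\beta_k\lambda_{[k]}-X_k'|\le\Lambda^{-0.3}+Cy_0^3\one_{\mathcal{G}_k^c}
+C\bar Y_k^3\one\{\bar Y_k>2y_0\}.
\end{equation}
In what follows, sums run over $n\le k<n'$, and all statements hold almost
surely for large $n$. By Lemma~\ref{lem:gain} and Azuma's inequality,
\[
\Big|\sum\big(X_k'-D(\beta_k)\big)\Big|\le CZ^{-1/4}(n'-n)+n^{0.6},\qquad
\sum\one_{\mathcal{G}_k^c}\le e^{-Z^c}(n'-n)+n^{0.6}.
\]
By the definition of $Y_k$,
\[
\sum\bar Y_k^3\one\{\bar Y_k>2y_0\}\le C\sum\zeta_k^3\one\{\zeta_k>y_0\}+(\log n)^C .
\]

It remains to bound the last sum. The probability that (N1) fails with
$\zeta=y_0$ at a time with $W\ge k$ is summable in $k$. So is the
probability that (N2) fails at a time with $\tau\ge k^2$. Also
$\tau\ge k^2$ eventually implies $W\ge k$. Hence, for large $k$, $\zeta_k$
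equals the variable $\zeta_k'\le\zeta_k$ obtained by imposing the
conditions only for $\tau\le k^2$ and truncating at $(\log k)^C$.

The variable $\zeta_k'$ is determined within $\log k$ windows after $t_k$.
Split the levels into residue classes modulo $\lceil2\log n\rceil$, and
apply Azuma's inequality to each class, using \eqref{eq:tail}. This gives
\[
\sum\zeta_k^3\one\{\zeta_k>y_0\}\le e^{-Z^c}(n'-n)+n^{0.6}.
\]
Since $y_0$ is a power of $Z$, summing \eqref{eq:err} proves (i) for large
$Z$.

For (ii), note that $0\le\lambda_{[k]}\le C\bar Y_k^3$. Also
$\lambda_{[k]}\ge w_*/3$ whenever $\mathcal{G}_k$ holds and
$\bar Y_k\le2y_0$. The bounds above then give both inequalities.

The first part of (iii) follows from Lemma~\ref{lem:inc}. For the second,
the choice of $\psi_\sigma$ gives
$|\psi|\le ChLA_{k-1}\rho_{k-1}\le\Lambda^2\sqrt{\Delta_k}$ in every round
near $\nu_k$. At most $U_k/\Delta_k$ rounds are not near $\nu_{k+1}$.
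Therefore, for large $n$,
\[
\sum_{t\le t_{n+1}}\psi_t^2\le\Lambda^4\sum_{k\le n}U_k+2\Lambda^5\le n^2 .
\]
This proves Proposition~\ref{prop:block}. \qed

\section{Proof of Corollaries~\ref{cor:post} \& \ref{cor:obl}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:post}]
Work on the event that the algorithm agrees with the auxiliary process.
The $b$-coordinate of $\hat\theta_T$ is $\mathsf{s}/\mathsf{I}+o(1)$, which
is eventually at least $1-\delta$. Its true value is $0$.

Now consider the Gaussian law with covariance $V_T^{-1}$. The variance of
$\gamma$ is $O(1/T)$. Given $\gamma$, the variance of $b$ is
$1/\mathsf{I}\to0$. Given $(\gamma,b)$, the variances of $u_i$ and
$\alpha_i+u_i\bar v$ are $1/W^\circ\to0$ and $1/t\to0$. The conditional
means depend on $b$ with bounded coefficients. They depend on $\gamma$ with
coefficients $O(\log T)$, by Proposition~\ref{prop:block}(iii). Hence every
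diagonal entry of $V_T^{-1}$ tends to zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:obl}]
The action sets are independent of all other randomness. By Fubini's
theorem, there is a realization of the whole sequence for which the event
in Theorem~\ref{thm:main} has positive conditional probability. Fix this
sequence and apply Fatou's lemma.
\end{proof}

\end{document}
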